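# Short Proofs for the k-Regular Induced Subgraph Problem: Upper Bounds and Strong-Matchings in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Dahl, Haufmann and Pinheiro compared the Lagrangian and quadratic upper bounds on the order of a $k$-regular induced subgraph. For $k=1$ they also showed that the natural linear relaxation is integral when the graph is a tree. We give short, self-contained proofs of both theorems. The comparison reduces to one identity at each vertex. The integrality theorem, originally obtained from the theory of perfect graphs, is proved by handing out subsets of the unit interval to the edges of the tree. The min-max theorem for strong-matchings in trees follows, also with integer weights.

**keywords:** regular induced subgraphs; strong-matchings; Lagrangian relaxation; integral polytopes

## 1 Introduction

Throughout, $G=(V,E)$ is a finite simple graph with at least one edge, $A_G$ is its adjacency matrix, and $k\ge 0$ is an integer. For $S\subseteq V$ and $u\in S$, let $d_S(u)$ be the degree of $u$ in the induced subgraph $G[S]$. We write $\chi^S$ for the incidence vector of a set $S$, and $y(F)=\sum_{e\in F}y_e$ for $y\in\mathbb R^E$ and $F\subseteq E$.

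The $k$-Regular Induced Subgraph ($k$-RIS) problem asks for a largest $S$ with $d_S(u)=k$ for all $u\in S$. Agra, Dahl, Haufmann and Pinheiro [1] study it through the model

$$
\begin{array}{lll}
(IP) & \max \sum_{u\in V}x_u \quad\text{subject to} & \\
(i) & \sum_{v:uv\in E}y_{uv}=kx_u & (u\in V),\\
(ii) & y_{uv}\le x_u,\quad y_{uv}\le x_v,\quad x_u+x_v\le 1+y_{uv} & (uv\in E),\\
(iii) & x\in\{0,1\}^V,\quad y\in\{0,1\}^E. &
\end{array}\tag{1}
$$

For $k=1$ the selected edges form a *strong-matching*: no two of them share an end vertex or are joined by an edge.

Cardoso, Kamiński and Lozin [4] showed that the problem is NP-hard for each fixed $k$, and bounded its value by a convex quadratic program. The general result of [1], Theorem 2.1 there, relates this bound to Lagrangian relaxation. The main polyhedral result of [1] for $k=1$, Theorem 3.2 there, describes the strong-matching polytope of a tree. Its proof passes to the square $L(G)^2$ of the line graph and identifies its maximal cliques. It then uses three facts: this graph is chordal (see also Cameron [3]), chordal graphs are perfect, and the stable set polytope of a perfect graph is given by nonnegativity and clique inequalities [5, 7]. The authors of [1] mention a long direct proof, which they omit. Aharoni and Gorelik [2, Theorem 4.1] proved a weighted min-max theorem for trees that also implies integrality. They build an optimal cover from the leaves upward, and then a strong-matching of equal weight from the root downward, with a case distinction.

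This note contains the following.

(i) A proof of the comparison theorem, for every $G$ and $k$, with no intermediate linearized model. The proof in [1] is already elementary and rests on the same algebra, so the gain here is one of length.

(ii) A direct proof of the integrality theorem for trees. This is the main simplification. It needs no auxiliary graph, perfect graph theory, duality or properties of extreme points, and it displays each feasible point as a convex combination of strong-matchings.

(iii) A short derivation from (ii) of the min-max theorem for trees [1, Theorem 3.1], in the weighted form of [2].

The idea behind (ii) is the greedy colouring of a tree from its root, which gives the formula $\max_{uv\in E}(d(u)+d(v)-1)$ of Faudree, Gyárfás, Schelp and Tuza [6] for its strong chromatic index. We run that colouring with weights, using the points of an interval as colours, as is customary in fractional colouring. The induction in (iii) is a standard one, going back to Fulkerson [7] and Lovász [8].

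Section 2 treats the bounds and Section 3 treats strong-matchings. We do not consider the results of [1] that are specific to $k=2$.

## 2 A comparison of upper bounds for the k-RIS problem

Let $-\tau$ be the least eigenvalue of $A_G$. Since $A_G$ is symmetric and nonzero with trace zero, $\tau>0$. With $\hat e$ the all ones vector, put

$$
q(x)=2\hat e^Tx-\frac{x^TA_Gx+\tau\,x^Tx}{k+\tau}.
$$

The bound of [4] is $\upsilon_k(G)=\max_{x\ge0}q(x)$, and $(QIP)$ is the problem of maximizing $q$ over $\{0,1\}^V$. For $\lambda\in\mathbb R^V$, the Lagrangian relaxation $(LRIP_\lambda)$ maximizes

$$
\sum_{u\in V}x_u+\sum_{u\in V}\lambda_u\Big(kx_u-\sum_{v:uv\in E}y_{uv}\Big)\tag{2}
$$

subject to (1.ii) and (1.iii). We write $V(P)$ for the optimal value of a problem $P$. The Lagrangian dual has value $V(DLIP)=\min_\lambda V(LRIP_\lambda)$.

**Theorem 2.1** ([1, Theorem 2.1]) *Let $\lambda^*_u=1/(k+\tau)$ for all $u\in V$. Then*

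$$V(IP)\le V(DLIP)\le V(LRIP_{\lambda^*})=V(QIP)\le\upsilon_k(G).$$

**Proof.** Constraints (1.ii) and (1.iii) say that $x=\chi^S$ for some $S\subseteq V$ and that $y_{uv}=x_ux_v$. So (2) equals

$$\sum_{u\in S}\big(1+\lambda_u(k-d_S(u))\big).$$

If $G[S]$ is $k$-regular, this is $|S|$ for every $\lambda$, which gives the first inequality. For $\lambda=\lambda^*$ and any $S$ it is

$$\sum_{u\in S}\Big(1+\frac{k-d_S(u)}{k+\tau}\Big)=\sum_{u\in S}\Big(2-\frac{d_S(u)+\tau}{k+\tau}\Big)=q(\chi^S),$$

since $x^TA_Gx=\sum_{u\in S}d_S(u)$ and $x^Tx=|S|$. Maximizing over $S$ gives the equality. The other two inequalities hold because $\lambda^*$ is one choice of $\lambda$ and binary vectors are nonnegative. □

## 3 Strong-matchings

Let $\delta(v)$ be the set of edges at $v$, and call $\delta^2(uv)=\delta(u)\cup\delta(v)$ the *2-star* of the edge $uv$. Two distinct edges lie in a common 2-star exactly when they share an end vertex or are joined by an edge. Hence the strong-matchings are the edge sets having at most one edge in each 2-star. Their incidence vectors form the set $Y^{SM}$ of integral points of

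$$Y_L^{SM}=\{y\in\mathbb R^E:\ y\ge0,\ \ y(\delta^2(f))\le1\ \ (f\in E)\}.$$

The bounds $y_e\le 1$ are implied, since $e\in\delta^2(e)$.

### 3.1 Integrality of $Y_L^{SM}$ for trees

By a *piece* we mean a finite, possibly empty, union of intervals $[a,b)\subseteq[0,1)$. A piece of length $\ell$ can be cut, from left to right, into disjoint pieces of any prescribed nonnegative lengths with sum at most $\ell$, plus a remainder.

**Theorem 3.1** ([1, Theorem 3.2]) *If $G$ is a tree, then $Y_L^{SM}=\operatorname{conv}(Y^{SM})$.*

**Proof.** The inclusion $\supseteq$ holds by convexity. Given $y\in Y_L^{SM}$, we assign to each edge $e$ a piece $I_e$ of length $y_e$, so that the edges of each 2-star get pairwise disjoint pieces.

Choose a root $r$. As $\delta(r)$ lies in a 2-star, $y(\delta(r))\le1$, so we can give its edges disjoint pieces. Now visit the other vertices, parents before children. When we reach $v$, with parent $u$, the edges of $\delta(u)$ already have disjoint pieces, and the edges of $\delta(v)\setminus\{uv\}$ have none yet. The part of $[0,1)$ not used by $\delta(u)$ has length

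$$1-y(\delta(u))\ \ge\ y(\delta(v)\setminus\{uv\}),$$

this being precisely the constraint for $uv$. Cut from that part disjoint pieces for the edges of $\delta(v)\setminus\{uv\}$. Then the pieces on $\delta^2(uv)$, and in particular those on $\delta(v)$, are pairwise disjoint. Every edge joins a vertex to its parent, so in the end this holds for every 2-star.

Thus $M_t=\{e: t\in I_e\}$ is a strong-matching for each $t\in[0,1)$. If $\mu_M$ denotes the length of $\{t:M_t=M\}$, then $\sum_M\mu_M=1$ and $\sum_{M\ni e}\mu_M=y_e$ for each $e$. That is, $y=\sum_M\mu_M\chi^M\in\operatorname{conv}(Y^{SM})$. □

**Example:** Let $a_1,a_2,a_3$ be the edges at the root, and extend $a_2$ to a path $a_2,b,c$. Take $y_c=\frac12$ and $y_e=\frac14$ on the other four edges. The edges $a_1,a_2,a_3,b$ receive the four quarters of $[0,1)$, in this order. The edge $c$ must avoid the pieces of $a_2$ and $b$, so it receives the first and third quarters. Reading off the quarters gives

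$$y=\tfrac14\big(\chi^{\{a_1,c\}}+\chi^{\{a_2\}}+\chi^{\{a_3,c\}}+\chi^{\{b\}}\big).$$

□

**Remark.** When pieces are cut from left to right, each edge creates at most one new endpoint. The decomposition therefore uses at most $|E|+1$ strong-matchings. If $Ny$ is integral for a positive integer $N$, all endpoints are multiples of $1/N$, so $Ny$ is a sum of $N$ vectors of $Y^{SM}$.

### 3.2 A min-max theorem for trees

Let $\gamma^p(G)$ be the largest size of a strong-matching, and $\gamma^c(G)$ the least number of 2-stars covering $E$. For $w\in\mathbb Z^E$, let $\nu(w)$ be the largest weight $w(M)$ of a strong-matching $M$, the empty one included. A *$w$-cover* is a list of 2-stars, with repetitions allowed, in which each edge $e$ is covered at least $w_e$ times.

**Corollary 3.2** ([1, Theorem 3.1], [2, Theorem 4.1]) *If $G$ is a tree and $w\in\mathbb Z^E$, the least size of a $w$-cover is $\nu(w)$. In particular, $\gamma^p(G)=\gamma^c(G)$.*

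**Proof.** A 2-star contains at most one edge of a strong-matching, so every $w$-cover has at least $\nu(w)$ members. We find one with at most $\nu(w)$ members by induction on $\nu(w)$. If $\nu(w)=0$, then $w\le0$, since single edges are strong-matchings, and the empty list will do.

Otherwise, let $y$ be the average of the incidence vectors of all strong-matchings of weight $\nu(w)$. Some $f$ satisfies $y(\delta^2(f))=1$. For if not, $(1+\varepsilon)y$ would lie in $Y_L^{SM}=\operatorname{conv}(Y^{SM})$ for small $\varepsilon>0$ and have weight greater than $\nu(w)$. Hence $\delta^2(f)$ meets every strong-matching of weight $\nu(w)$. As the weights are integers, $w'=w-\chi^{\delta^2(f)}$ satisfies $\nu(w')\le\nu(w)-1$. Adding $\delta^2(f)$ to a $w'$-cover of size at most $\nu(w')$ completes the induction.

The last assertion is the case where all weights equal $1$. □
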